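# Ratio-based estimation for the bivariate and multivariate gamma distributions: An exact efficiency bound on overlapping windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second family of estimators of Vila and Saulo (2025) [Closed-form parameter estimation for the bivariate gamma distribution: New approaches. arXiv:2509.10794] uses the law of the shares of gamma variables in their total. We determine how much information this law, together with its independence from the total, can yield when the totals run over overlapping windows. The shapes may be constant or periodic, and the window is a fixed whole number of periods. At the gamma model, and against local alternatives that preserve these two properties, we obtain the local asymptotic minimax risk over all estimators as an explicit series. Closed-form estimators approach the bound, and a slowly growing sequence of them attains it. No consistent smooth function of square-integrable averages of the shares attains it. For a constant shape and windows of length $m+1$, the optimal efficiency relative to maximum likelihood has infimum $1-\int_0^1t^m(m+1-mt)^{-1}dt$ over all shapes, and tends to the Hall–Kay–Titterington value $2m/(2m+1)$ for large shapes. For overlapping pairs, it lies between $2-2\log 2$ and $3/4$.

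**Keywords.** McKay's bivariate gamma distribution · Closed-form estimators · Overlapping windows · Local asymptotic minimax bound · Laguerre polynomials.

**Mathematics Subject Classification (2020).** MSC 62F12 · MSC 62G20 · MSC 62M05.

## 1 Introduction

The bivariate gamma distribution of McKay (1934) is the joint law of a gamma variable and a gamma total that contains it. Together with its multivariate form (Mathai and Moschopoulos, 1992), it serves as a model for accumulated quantities such as rainfall.

Its maximum likelihood (ML) equations have no explicit solution, and several substitutes have been developed. Zhao et al. (2022) worked with a transformed likelihood. Nawa and Nadarajah (2023) used the beta law of the ratio of the two coordinates, and Oikonomidis and Trevezas (2023, 2026) constructed and compared Dirichlet analogues. Vila and Saulo (2025, 2026) placed both ideas within large families of estimators. Their 2025 paper gives large-sample theory for independent pairs and applies the estimators to overlapping two-year rainfall totals.

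If the gamma model is trusted in full, a one-step estimator is already efficient (Jang et al., 2023). Ratio estimators of the shapes assume less, since their consistency does not depend on the law of the totals. For disjoint groups, the cost of this robustness is understood: Miura et al. (2006) found the optimal estimating function for a gamma shape when each group has its own rate. For overlapping groups, the closest result we know is that of Hall et al. (1990). They showed that the best variance estimator built from squared differences of order $m$ has efficiency $2m/(2m+1)$ under normal errors. We know of no exact bound for overlapping gamma windows.

This paper supplies that bound. Suppose that the shapes $\alpha_1,\dots,\alpha_d$ repeat periodically, and that each window covers whole periods and has total shape $A$. We allow the law of the totals to be unknown, while the shares stay Dirichlet and independent of the total. At the gamma model, the information per period is then

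$$
\operatorname{diag}\{\psi'(\alpha_j)\}-\mathbf 1\mathbf 1^\top\sum_{k\ge1}\frac{(k-1)!}{k\sum_{j=1}^d[(A)_k-(A-\alpha_j)_k]}.
$$

Here $\psi$ is the digamma function, $\mathbf 1$ is a vector of ones, and $(a)_k=a(a+1)\cdots(a+k-1)$. The resulting lower bound holds for every estimator, and we construct estimators that match it. For each shape, these improve strictly on every smooth ratio estimator that uses the same windows.

The tools are classical. We use Liouville laws (Gupta and Richards, 1987), the Laguerre expansion for gamma sums with common terms (Eagleson, 1964), and Le Cam's one-step correction. The removal of higher-order nuisance scores follows the idea of Waterman and Lindsay (1996). Information bounds for Markov chains with a modelled marginal law appear in Kessler et al. (2001).

Section 2 introduces the enlarged model, and Section 3 proves the lower bound. Section 4 defines the new estimators, whose limits are found in Section 5. Section 6 gives sharp constants for a constant shape. Section 7 evaluates the bound for the rainfall data, and Section 8 concludes.

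## 2 A tilted extension of the gamma model

Fix integers $d,\nu\ge1$ with $p=\nu d\ge2$. Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_d)^\top\in(0,\infty)^d$, and put $s=\sum_{j\le d}\alpha_j$ and $A=\nu s$. Vectors in $\mathbb R^d$ are extended periodically, so that $\alpha_{t+d}=\alpha_t$.

Under $P_\theta$, with $\theta=(\boldsymbol\alpha,\gamma)$, the variables $Z_t\sim\mathrm{Gamma}(\alpha_t,\gamma)$ are independent with rate $\gamma$. We observe $n$ periods, $Z_1,\dots,Z_{nd}$. Window $t$ has total and shares

$$
Y_t=Z_t+\dots+Z_{t+p-1},\qquad \boldsymbol R_t=(Z_t,\dots,Z_{t+p-1})/Y_t .
$$

The pair $(Z_t,Y_t)$ has McKay's distribution with parameters $(\alpha_t,A-\alpha_t,\gamma)$. Moreover,

$$
\boldsymbol R_t\sim\mathrm{Dirichlet}(\alpha_t,\dots,\alpha_{t+p-1})\ \text{ independently of }Y_t,\ \text{ for every }t. \tag{S}
$$

The rainfall design of Vila and Saulo (2025) is $d=1$, $\nu=2$. A sample of independent McKay pairs is $d=2$, $\nu=1$, once the increments are listed one after another. The odd windows are then the original pairs. Larger $d$ gives the multivariate gamma distribution.

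### 2.1 Laws that preserve the stochastic relationship

Let $b$ be a bounded measurable function on $(0,\infty)$, and put $M_t(y)=E_\theta e^{b(y+Z_t)}$. For $N\ge p$, give $(Z_1,\dots,Z_N)$ the following density with respect to $P_\theta$:

$$
\frac{e^{b(Y_{N-p+1})}}{E_\theta e^{b(Y_1)}}\prod_{t=1}^{N-p}\frac{e^{b(Y_t)}}{M_t(Y_t-Z_t)}. \tag{1}
$$

For $N>p$, integrating out $Z_1$ removes the factor $t=1$. Integrating out $Z_N$ gives (1) with $N-1$ in place of $N$, because $M_N=M_{N-p}$ and $Y_{N-p+1}-Z_N=Y_{N-p}-Z_{N-p}$.

Hence (1) defines the law $P_{\theta,b}$ of a Markov chain of order $p-1$, invariant under shifts by $d$. Each window has density proportional to $e^{b(Y_t)}$ with respect to $P_\theta$. Thus (S) holds under $P_{\theta,b}$ with the same $\boldsymbol\alpha$.

### 2.2 Laguerre identities

Write the Laguerre polynomials as

$$
L_k(y;a)=\frac{(a)_k}{k!}\sum_{i=0}^k\binom ki\frac{(-y)^i}{(a)_i},\qquad \sum_{k\ge0}L_k(y;a)w^k=(1-w)^{-a}e^{-yw/(1-w)}.
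$$

They form an orthogonal basis for the $\mathrm{Gamma}(a,1)$ law, with squared norms $(a)_k/k!$ (Szegő, 1975, Chapter V).

The generating function is the density of $\mathrm{Gamma}(a,1/(1-w))$ with respect to $\mathrm{Gamma}(a,1)$. It is multiplicative over independent summands, and it shifts the mean logarithm by $\log(1-w)$. So, for independent unit-rate gamma variables $G,G'$ with shapes $a,a'$, and for $k\ge1$,

$$
E[L_k(G+G';a+a')\mid G]=L_k(G;a),\qquad E[L_k(G;a)\log G]=-1/k. \tag{2}
$$

It follows that, with convergence of the first series in $L^2$,

$$
\log G-\psi(a)=-\sum_{k\ge1}\frac{(k-1)!}{(a)_k}L_k(G;a),\qquad \psi'(a)=\sum_{k\ge1}\frac{(k-1)!}{k\,(a)_k}. \tag{3}
$$

If $B\sim\mathrm{Beta}(a,A-a)$, then $EB^i=(a)_i/(A)_i$, and therefore

$$
E L_k(yB;a)=\frac{(a)_k}{(A)_k}L_k(y;A). \tag{4}
$$

Let $\mathcal F_t=\sigma(Z_t,Z_{t+1},\dots)$. For $k\ge1$, define

$$
\ell_t=\log(\gamma Z_t)-\psi(\alpha_t),\qquad W_{k,t}=L_k(\gamma Z_t;\alpha_t),
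$$

$$
Q_{k,t}=L_k(\gamma Y_t;A)-L_k(\gamma(Y_t-Z_t);A-\alpha_t).
$$

Under $P_\theta$, each of these variables is $\mathcal F_t$-measurable and has mean zero given $\mathcal F_{t+1}$. Variables with different $t$ are thus uncorrelated. For equal $t$, (2) gives

$$
\begin{gathered}
E[\ell_tW_{k,t}]=E[\ell_tQ_{k,t}]=-\frac1k,\qquad E[W_{k,t}W_{l,t}]=E[W_{k,t}Q_{l,t}]=\mathbb 1_{\{k=l\}}\frac{(\alpha_t)_k}{k!},\\
E[Q_{k,t}Q_{l,t}]=\mathbb 1_{\{k=l\}}\frac{(A)_k-(A-\alpha_t)_k}{k!}.
\end{gathered}\tag{5}
$$

## 3 The efficiency bound

Set

$$
D_k=\sum_{j=1}^d[(A)_k-(A-\alpha_j)_k],\qquad \kappa=\sum_{k\ge1}\frac{(k-1)!}{kD_k},
$$

and, with $\Psi=\operatorname{diag}\{\psi'(\alpha_j)\}$,

$$
I=\Psi-\kappa\,\mathbf 1\mathbf 1^\top,\qquad J=\Psi-s^{-1}\mathbf 1\mathbf 1^\top. \tag{6}
$$

The ML estimator of $\boldsymbol\alpha$, with $\gamma$ unknown, has asymptotic covariance $J^{-1}$.

We have $D_1=s$. For $k\ge2$, the function $(a)_k/a$ is strictly increasing, so $D_k>(A)_k/\nu$. By (3),

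$$
1/s<\kappa<\nu\psi'(A). \tag{7}
$$

The Fisher information of $\boldsymbol R_1$ is $\nu[\Psi-\nu\psi'(A)\mathbf 1\mathbf 1^\top]$, which is positive definite. Hence $I$ is positive definite too.

For $u\in\mathbb R^d$ and bounded $b$, let $P_{n,u,b}$ be the law (1) with shapes $\boldsymbol\alpha+u/\sqrt n$, rate $\gamma$ and tilt $b/\sqrt n$. The local risk of an estimator $T=(T_n)$ in direction $a\in\mathbb R^d$ is

$$
\mathcal R_a(T)=\sup_{c>0}\ \sup_{\mathcal H}\ \liminf_{n\to\infty}\ \max_{(u,b)\in\mathcal H}E_{n,u,b}\min\Big\{c,\ n\big[a^\top(T_n-\boldsymbol\alpha-u/\sqrt n)\big]^2\Big\},
$$

where $\mathcal H$ ranges over finite sets. To bound it, put

$$
V_t(u,b)=u_t\ell_t+b(Y_t)-E_\theta[b(Y_t)\mid\mathcal F_{t+1}],\qquad \Delta_n(u,b)=\frac1{\sqrt n}\sum_{t=1}^{nd-p}V_t(u,b).
$$

By (1), the likelihood ratio of $P_{n,u,b}$ to $P_\theta$ is

$$
\prod_{t=1}^{nd-p}\frac{\exp(V_t/\sqrt n)}{E_\theta[\exp(V_t/\sqrt n)\mid\mathcal F_{t+1}]},
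$$

multiplied by a factor from the last window that tends to one in probability.

We have $|V_t|\le|u_t\ell_t|+2\|b\|_\infty$. The variable $\ell_t$ is independent of $\mathcal F_{t+1}$ and has exponential moments near zero. The logarithm of each denominator is therefore $E_\theta[V_t^2\mid\mathcal F_{t+1}]/(2n)+O(n^{-3/2})$, uniformly.

The $V_t$ are uncorrelated, $(p-1)$-dependent and periodically stationary. The law of large numbers and the central limit theorem give, under $P_\theta$,

$$
\log\frac{dP_{n,u,b}}{dP_\theta}=\Delta_n(u,b)-\tfrac12\,i(u,b)+o_P(1),\qquad \Delta_n(u,b)\xrightarrow{\mathscr D}N(0,i(u,b)), \tag{8}
$$

where $i(u,b)=\sum_{j\le d}E_\theta V_j^2$.

The quantities $V_t$, $\Delta_n$ and $i$ extend continuously to all $b$ with $E_\theta b(Y_1)^2<\infty$. If $b(y)=\sum_kb_kL_k(\gamma y;A)$, then $V_t=u_t\ell_t+\sum_{k\ge1}b_kQ_{k,t}$. Thus (5) yields

$$
\begin{aligned}
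i(u,b)&=u^\top\Psi u-2(\mathbf 1^\top u)\sum_{k\ge1}\frac{b_k}k+\sum_{k\ge1}\frac{D_k}{k!}b_k^2\\
&=u^\top Iu+\sum_{k\ge1}\frac{D_k}{k!}\Big[b_k-(\mathbf 1^\top u)\frac{(k-1)!}{D_k}\Big]^2 .
\end{aligned}\tag{9}
$$

The minimum over $b$ is $u^\top Iu$. It is reached at $(\mathbf 1^\top u)b^*$, where

$$
b^*(y)=\sum_{k\ge1}\frac{(k-1)!}{D_k}L_k(\gamma y;A). \tag{10}
$$

This function is square integrable, by (3) and $D_k\ge(A)_k/\nu$. Bounded functions are dense in $L^2$, so the infimum over bounded $b$ is also $u^\top Iu$.

We now use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that experiments indexed by $v\in\mathbb R$ have log-likelihood ratios $v\Delta_n-v^2i/2+o_P(1)$, with $\Delta_n\to N(0,i)$ in law under $v=0$ and $i>0$. Then, for any statistics $\tau_n$ and any $c>0$,

$$
\sup_{\mathcal H\text{ finite}}\liminf_n\max_{v\in\mathcal H}E_v\min\{c,(\tau_n-v)^2\}\ge E\min\{c,\xi^2/i\},\qquad \xi\sim N(0,1).
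$$

For $a\ne0$, take $u=I^{-1}a/(a^\top I^{-1}a)$. Then $a^\top u=1$ and $u^\top Iu=1/(a^\top I^{-1}a)$. By (8), the theorem applies to $P_{n,vu,vb}$ and $\tau_n=\sqrt n\,a^\top(T_n-\boldsymbol\alpha)$. It gives $\mathcal R_a(T)\ge1/i(u,b)$ for every bounded $b$. Optimizing over $b$ proves the following result.

**Theorem 3.1 (Lower bound).** *For every $\theta$, every $a\in\mathbb R^d$ and every sequence of estimators based on $Z_1,\dots,Z_{nd}$,*

$$
\mathcal R_a(T)\ \ge\ a^\top I^{-1}a,
$$

*where $I$ is given in (6).*

### 3.1 Covering the estimators of Nawa and Nadarajah (2023) and Vila and Saulo (2025)

Call $T$ *regular with covariance $\Sigma$* if the following holds under $P_\theta$. The vector $\sqrt n(T_n-\boldsymbol\alpha)$ and any finite collection of the $\Delta_n(u,b)$ have a joint centered normal limit, in which the first vector has covariance $\Sigma$ and

$$
\operatorname{Cov}\big(\sqrt n(T_n-\boldsymbol\alpha),\Delta_n(u,b)\big)=u. \tag{11}
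$$

By Le Cam's third lemma, the normalized error then tends to $N(0,\Sigma)$ under every $P_{n,u,b}$. Hence $\mathcal R_a(T)=a^\top\Sigma a$.

A *smooth ratio estimator* has the form

$$
T_n=F\Big(\frac1{n-\nu}\sum_{t=1}^{nd-p}\varphi_t(\boldsymbol R_t)\Big),\qquad \varphi_{t+d}=\varphi_t,
$$

with square-integrable vector functions $\varphi_t$. Writing $\mu(\boldsymbol\alpha)=\sum_{j\le d}E_\theta\varphi_j(\boldsymbol R_j)$, we require that $F$ be differentiable at $\mu(\boldsymbol\alpha)$ and that $F\circ\mu$ be the identity near $\boldsymbol\alpha$. A bounded number of end terms makes no difference.

This class contains the Nawa–Nadarajah estimator and the Dirichlet ML estimator. It also contains each fixed member of the second family of Vila and Saulo that meets these delta-method conditions.

Such an estimator is regular. Indeed, apart from a term in the last window, $\sum_tV_t(u,b)$ is the score at $\varepsilon=0$ of the law with shapes $\boldsymbol\alpha+\varepsilon u$ and tilt $\varepsilon b$. For a fixed sample size, the likelihood ratio is differentiable in $L^2(P_\theta)$. The covariance of the score with $\varphi_t(\boldsymbol R_t)$ is thus the derivative of the mean of $\varphi_t(\boldsymbol R_t)$, and by (S) this mean does not depend on $b$. The limiting covariance in (11) is then $F'\mu'u=u$. Continuity extends this to square-integrable $b$.

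Theorem 3.1 now gives $a^\top\Sigma a\ge a^\top I^{-1}a$. To examine equality, define $S_n$ by

$$
u^\top S_n=\Delta_n\big(u,(\mathbf 1^\top u)b^*\big).
$$

By polarization of (9), $S_n$ has limiting covariance $I$, and its limiting covariance with $\Delta_n(u,b)$ is $Iu$ for every $b$.

Fix $a$, put $u=I^{-1}a$, and suppose that $c=\mathbf 1^\top u\ne0$. By (11), the gap $a^\top(\Sigma-I^{-1})a$ is the asymptotic variance of $\sqrt n\,a^\top(T_n-\boldsymbol\alpha)-u^\top S_n$. With $g_t=a^\top F'\varphi_t$, this means

$$
a^\top(\Sigma-I^{-1})a=\lim_n\frac1n\operatorname{Var}\sum_{t\le nd-p}\big[g_t(\boldsymbol R_t)-V_t(u,cb^*)\big].
$$

Let $\Pi_t$ project onto the Hoeffding components whose smallest index is $t$ and whose largest is $t+p-1$. These projections are mutually orthogonal. In the sum, only $g_t(\boldsymbol R_t)-cb^*(Y_t)$ involves both $Z_t$ and $Z_{t+p-1}$. The gap is therefore at least $E_\theta\{\Pi_1[g_1(\boldsymbol R_1)-cb^*(Y_1)]\}^2$.

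Suppose that this vanishes. Then $g_1(\boldsymbol R_1)-cb^*(Y_1)$ is a function free of $Z_1$ plus a function free of $Z_p$. Apply $\partial^2/\partial z_1\partial z_p$ in the sense of distributions. Since $g_1(\boldsymbol R_1)$ is homogeneous of degree zero, $(b^*)''$ is homogeneous of degree $-2$ on $(0,\infty)$. Thus $b^*(y)=c_0+c_1y+c_2\log y$.

Comparing (3) with (10), the ratio $D_k/(A)_k$ must be constant for $k\ge2$. However,

$$
\frac{D_k}{(A)_k}=\sum_{j=1}^d\Big[1-\prod_{i=0}^{k-1}\Big(1-\frac{\alpha_j}{A+i}\Big)\Big]
$$

is strictly increasing in $k$. So the gap is positive. Finally, $I^{-1}\mathbf 1$ is a positive multiple of $\Psi^{-1}\mathbf 1$, so $c\neq0$ for every coordinate vector $a$. We have proved the following.

**Theorem 3.2 (Ratio estimators).** *Under $P_\theta$, the asymptotic covariance $\Sigma$ of a smooth ratio estimator satisfies $a^\top\Sigma a\ge a^\top I^{-1}a$. The inequality is strict whenever $a^\top\Psi^{-1}\mathbf 1\ne0$, and in particular for each individual shape.*

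### 3.2 Selection from a finite grid

Vila and Saulo (2025) choose among finitely many ratio estimators by their likelihood. Let $T^{(1)},\dots,T^{(K)}$ be smooth ratio estimators. Define $S_n^\circ$ in the same way as $S_n$, keeping only the term $k=1$ of (10). This is the usual efficient score with $\gamma$ unknown, so $\sqrt n(\widehat{\boldsymbol\alpha}_{ML}-\boldsymbol\alpha)=J^{-1}S_n^\circ+o_P(1)$.

Denote the joint normal limit of the $K$ normalized errors, $S_n$ and $S_n^\circ$ by $(\tau_1,\dots,\tau_K,S,S^\circ)$. Then

$$
\tau_r-J^{-1}S^\circ=(\tau_r-I^{-1}S)+(I^{-1}S-J^{-1}S^\circ).
$$

By (11), the first brackets are jointly independent of $(S,S^\circ)$. The second bracket does not depend on $r$ and has covariance $I^{-1}-J^{-1}$.

Let $\delta_K=\min_{c_1,\dots,c_K}E\min_r(\xi-c_r)^2>0$ be the $K$-level quantization error of a standard normal $\xi$ (Max, 1960). Conditioning on the first brackets and applying the portmanteau theorem gives the next result.

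**Corollary 3.3.** *If $T_n$ is chosen from $K$ fixed smooth ratio estimators by any data-dependent rule, then*

$$
\liminf_n\,nE_\theta\big[a^\top(T_n-\widehat{\boldsymbol\alpha}_{ML})\big]^2\ \ge\ \delta_K\,a^\top(I^{-1}-J^{-1})a .
$$

The constant $\delta_K$ also governs list estimation in the normal model; see arXiv:2612.38721.

## 4 New closed-form estimators

For $q\ge2$, define $H_q(\theta)\in\mathbb R^d$ on the first period by

$$
H_{q,j}(\theta)=\sum_{k=1}^q(k-1)!\left[\frac1{D_k}\sum_{l=1}^dQ_{k,l}-\frac{W_{k,j}}{(\alpha_j)_k}\right],\qquad j=1,\dots,d. \tag{12}
$$

A bar will denote the average of the shifted copies of a quantity over the first $n-\nu$ periods.

Substitute any $\gamma'>0$ for $\gamma$ in (12). Under $P_{\theta,b}$, all totals have the same law. By (S) and (4), both terms in the $k$th bracket have mean $EL_k(\gamma'Y_1;A)/(A)_k$. Hence

$$
E_{\theta,b}H_q(\boldsymbol\alpha,\gamma')=0\qquad\text{for all bounded }b\text{ and all }\gamma'>0. \tag{13}
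$$

By (5), the brackets in (12) are uncorrelated across $k$ under $P_\theta$, and

$$
\operatorname{Cov}_\theta(H_q)=I_q(\boldsymbol\alpha):=\sum_{k=1}^q\frac{(k-1)!}k\left[\operatorname{diag}\Big\{\frac1{(\alpha_j)_k}\Big\}-\frac{\mathbf 1\mathbf 1^\top}{D_k}\right]. \tag{14}
$$

The same identities give $E_\theta[H_{q,j}\ell_l]=(I_q)_{jl}$ and $E_\theta[H_{q,j}\sum_{l\le d}Q_{k,l}]=0$. Therefore

$$
E_\theta\Big[H_q\sum_{l\le d}V_l(u,b)\Big]=I_qu. \tag{15}
$$

Each summand in (14) is a covariance matrix, so (3) shows that $I_q$ increases to $I$. The first summand has null space spanned by $\boldsymbol\alpha$. The quadratic form of the second at $\boldsymbol\alpha$ is

$$
\frac12\Big[\sum_j\frac{\alpha_j}{\alpha_j+1}-\frac{s^2}{D_2}\Big],
$$

which is positive because $D_2>s(A+1)$. Thus $I_q$ is positive definite for $q\ge2$.

Let $U_t=Z_t/Y_t$ and $O_t=\log\{U_t/(1-U_t)\}$. Under (S), $EU_j=\alpha_j/A$ and $\operatorname{Cov}(U_j,O_j)=1/A$. We start from the Nawa–Nadarajah-type estimators

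$$
\widetilde\alpha_j=\frac{\overline{U_j}}{\overline{U_jO_j}-\overline{U_j}\,\overline{O_j}},\qquad \widetilde\gamma=\frac{\sum_j\widetilde\alpha_j}{\sum_j\overline{Z_j}},
$$

and propose

$$
\widehat{\boldsymbol\alpha}_q=\widetilde{\boldsymbol\alpha}+I_q(\widetilde{\boldsymbol\alpha})^{-1}\,\overline{H_q}(\widetilde{\boldsymbol\alpha},\widetilde\gamma). \tag{16}
$$

**Remark 4.1.** The estimator (16) is a rational function of finitely many sample means. It needs neither iteration nor the digamma function. It uses the totals, so it is not a ratio estimator, but (13) makes its consistency insensitive to the tilt $b$.

## 5 Large sample properties

Under $P_{\theta,b}$, each transition density is at least $e^{-2\|b\|_\infty}$ times a gamma density. The successive stretches of $\nu+1$ periods therefore form a stationary Markov chain that satisfies Doeblin's condition. Such a chain obeys the strong law and the central limit theorem for all square-integrable functions (Jones, 2004).

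All functions averaged in (16) are square integrable. Almost surely, $\widetilde{\boldsymbol\alpha}\to\boldsymbol\alpha$ and $\widetilde\gamma$ has a positive limit. By (13) and the delta method, $\widehat{\boldsymbol\alpha}_q$ is strongly consistent and asymptotically normal.

Now take $b=0$, and consider the map $\theta'\mapsto E_\theta H_q(\theta')$ at $\theta'=\theta$. Its derivative in the rate is zero, by (13). Differentiating $E_\theta H_q(\theta)=0$ and using (15) shows that its derivative in the shapes is $-I_q$. The preliminary error therefore cancels in the linearization of (16):

$$
\sqrt n(\widehat{\boldsymbol\alpha}_q-\boldsymbol\alpha)=I_q^{-1}\sqrt n\,\overline{H_q}(\theta)+r_{n,q},\qquad r_{n,q}=o_P(1). \tag{17}
$$

Terms from different periods are uncorrelated. By (14) and (15), $\widehat{\boldsymbol\alpha}_q$ is regular with covariance $I_q^{-1}$.

For fixed $q$, the convergence of $r_{n,q}$ is uniform on compact sets of $\theta$. Indeed, the rational function in (16) has bounded second derivatives near the corresponding compact set of population means, and the sample means have variances $O(1/n)$ uniformly. We may thus choose $n_2<n_3<\cdots$ so that

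$$
P_\theta(\|r_{n,q}\|>1/q)<1/q\qquad\text{for all }n\ge n_q\text{ and }\theta\in[1/q,q]^{d+1}.
$$

Set $q_n=q$ for $n_q\le n<n_{q+1}$. By (3) and (10), $H_q$ converges in $L^2$ to the contribution of one period to $\sqrt nS_n$. Since periods are uncorrelated, $\sqrt n\,\overline{H_{q_n}}-S_n\to0$ in $L^2$. Then (17) gives

$$
\sqrt n(\widehat{\boldsymbol\alpha}_{q_n}-\boldsymbol\alpha)=I^{-1}S_n+o_P(1).
$$

This estimator is regular with covariance $I^{-1}$. Together with Theorem 3.1, these facts establish the main result.

**Theorem 5.1 (The bound is exact).** *Let $p=\nu d\ge2$ be fixed.*

1. *For each $q\ge2$, the estimator $\widehat{\boldsymbol\alpha}_q$ is strongly consistent and asymptotically normal under every $P_{\theta,b}$ with bounded $b$.*
2. *Under $P_\theta$, it is regular with covariance $I_q^{-1}$, which decreases to $I^{-1}$ as $q\to\infty$.*
3. *There is a deterministic sequence $q_n\to\infty$, not depending on $\theta$, such that for all $\theta$ and $a$,*

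$$
\min_T\mathcal R_a(T)=\mathcal R_a(\widehat{\boldsymbol\alpha}_{q_n})=a^\top I^{-1}a .
$$

**Remark 5.2.** By Theorem 3.2, at every gamma law and for each shape, $\widehat{\boldsymbol\alpha}_{q_n}$ has strictly smaller asymptotic variance than any smooth ratio estimator on the same windows. At a given $\theta$, a given competitor is already beaten by some fixed $q$.

## 6 Sharp constants for a constant shape

Let $d=1$ and $p=m+1$. Then $A=(m+1)\alpha$ and $D_k=(A)_k-(m\alpha)_k$. Write $J(a)=\psi'(a)-1/a$. The optimal efficiency relative to ML is

$$
e_m(\alpha)=\frac I{J(\alpha)}=1-\frac{C_m(\alpha)}{J(\alpha)},\qquad C_m(\alpha)=\sum_{k\ge2}\frac{(k-1)!}{kD_k}.
$$

Put $\omega(t)=(1-e^{-t})^{-1}-t^{-1}$. Since $\omega'(t)=t^{-2}-[2\sinh(t/2)]^{-2}>0$, this function increases from $1/2$ to $1$. The integral formula for $\psi'$ gives

$$
a^2J(a)=\int_0^\infty te^{-t}\omega(t/a)\,dt. \tag{18}
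$$

Hence $a^2J(a)$ decreases strictly from $1$ to $1/2$.

**Comparison with disjoint groups.** The shares in disjoint groups of size $r$ carry information $B_r=\psi'(\alpha)-r\psi'(r\alpha)$ per observation. By (7), $I>B_{m+1}$.

The polynomial $(a)_k$ has nonnegative coefficients and no constant term. Also,

$$
(m+1)^j-m^j=\sum_{i=0}^{j-1}(m+1)^im^{j-1-i}\le(2m+1)^{j-1},
$$

with strict inequality for $j\ge3$. Thus $D_k\le((2m+1)\alpha)_k/(2m+1)$, strictly for $k\ge3$. By (3), $I<B_{2m+1}$.

**The worst shape.** Let $\eta=m/(m+1)$ and

$$
\rho_k=\frac{(m\alpha)_k}{(A)_k}=\eta\prod_{j=1}^{k-1}\Big(1-\frac\alpha{A+j}\Big).
$$

Then $1/D_k=\sum_{i\ge0}\rho_k^i/(A)_k$. Applying $(1-x)^i\le(1+ix)^{-1}$ to each factor of the product gives

$$
\frac{\rho_k^i}{(A)_k}\le\eta^i\,\frac{m+1+i}{m+1}\,\frac1{((m+1+i)\alpha)_k}. \tag{19}
$$

Multiply by $(k-1)!/k$ and sum over $k\ge2$ and $i\ge0$. By (3) and (18),

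$$
\frac{C_m(\alpha)}{J(\alpha)}\le\sum_{i\ge0}\eta^i\,\frac{m+1+i}{m+1}\,\frac{J((m+1+i)\alpha)}{J(\alpha)}<\sum_{i\ge0}\frac{\eta^i}{(m+1)(m+1+i)}=\lambda_m,
$$

where

$$
\lambda_m=\int_0^1\frac{t^m\,dt}{m+1-mt}=\frac1m\int_0^m\frac{(1-v/m)^m}{1+v}\,dv. \tag{20}
$$

For the converse, fix $i$ and a real number $i'>i$. We have $(1-x)^i\ge(1+i'x)^{-1}$ for small $x$, and $\alpha/(A+j)\le\alpha$ for $j\ge1$. So, for small $\alpha$ and all $k$, inequality (19) reverses when $m+1+i$ is replaced by $m+1+i'$.

By (18), $J(c\alpha)/J(\alpha)\to c^{-2}$ as $\alpha\to0$. Letting $i'\downarrow i$ and applying Fatou's lemma to the sum over $i$, we obtain $C_m(\alpha)/J(\alpha)\to\lambda_m$.

**Large shapes and long windows.** The term $k=2$ of $C_m$ is $1/\{2\alpha[(2m+1)\alpha+1]\}$. Since $D_k\ge(A)_k/(m+1)$, the remaining terms sum to at most

$$
(m+1)\Big[J(A)-\frac1{2A(A+1)}\Big]=(m+1)\,O(A^{-3})\qquad(A\to\infty).
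$$

The term $k=2$ therefore dominates when $\alpha\to\infty$ with $m$ fixed, and when $m\to\infty$ with $\alpha$ fixed.

**Pairs.** Let $m=1$. The ratio $C_1/J$ is the mean of $\rho_k/(1-\rho_k)$ under the probability weights $(k-1)!/[k(\alpha)_kJ(\alpha)]$, $k\ge2$. The mean of $\rho_k$ under these weights is $J(2\alpha)/J(\alpha)$. Now

$$
t(e^{2t}-1)[5\omega(t)-4\omega(2t)]=\sum_{k\ge1}\big[(k-6)2^{k-1}+5k\big]\frac{t^k}{k!}.
$$

The first five brackets equal $0,2,3,4,9$, and the later ones are positive. By (18), $J(2\alpha)/J(\alpha)>1/5$. Jensen's inequality then gives $C_1/J>1/4$.

Collecting these computations, we arrive at the following theorem.

**Theorem 6.1 (Constant shape).** *Let $d=1$ and $p=m+1\ge2$.*

1. *For every $\alpha>0$, $B_{m+1}<I<B_{2m+1}$.*
2. *For every $\alpha>0$, $e_m(\alpha)>1-\lambda_m$. Moreover,*
$$
\lim_{\alpha\to0}e_m(\alpha)=1-\lambda_m,\qquad \lim_{\alpha\to\infty}e_m(\alpha)=\frac{2m}{2m+1}.
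$$
3. *As $m\to\infty$, $m[1-e_m(\alpha)]\to1/[4\alpha^2J(\alpha)]\in(1/4,1/2)$ for each fixed $\alpha$, whereas*
$$
m\sup_{\alpha>0}[1-e_m(\alpha)]\to\int_0^\infty\frac{e^{-v}}{1+v}\,dv=0.5963\ldots
$$
4. *For every $\alpha>0$, $2-2\log2<e_1(\alpha)<3/4$.*

**Remark 6.2.** Part 1 says that overlap always helps, but is worth less than doubling the size of disjoint groups. Part 3 shows that the loss of about $1/(2m)$ found by Hall et al. (1990) is not uniform over gamma shapes. In the worst case, the Euler–Gompertz constant replaces $1/2$.

**Remark 6.3.** For exponential observations and overlapping pairs, $D_k=k\cdot k!$. The information is then exactly $I=\zeta(2)-\zeta(3)$.

## 7 Application to the rainfall data

Vila and Saulo (2025) fit overlapping two-year totals of Los Angeles rainfall and obtain a shape close to $4.8$. Table 1 evaluates the optimal efficiency at this value and at three others.

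**Table 1.** Optimal efficiency relative to ML for a constant shape.

| Design | $\alpha\to0$ | $\alpha=1$ | $\alpha=4.8$ | $\alpha\to\infty$ |
|---|---|---|---|---|
| Disjoint pairs, $B_2/J$ | 0.500 | 0.551 | 0.516 | 0.500 |
| Overlapping pairs, $e_1$ | 0.614 | 0.687 | 0.673 | 0.667 |
| Overlapping triples, $e_2$ | 0.764 | 0.823 | 0.807 | 0.800 |

Suppose that the annual amounts are independent gamma variables with shape $4.8$. Then every smooth ratio estimator on overlapping pairs has an asymptotic standard error more than $1.21$ times that of ML, whatever fixed transformations it uses. The bootstrap standard errors reported in that paper, $0.584$ for the Nawa–Nadarajah estimator and $0.445$ for ML, are in line with this.

Their grid-selected ratio estimator has a reported standard error of $0.445$. This does not conflict with Theorem 3.2, because the selection step uses the gamma law of the totals. Theorem 3.1 still applies to it, so any asymptotic advantage over the bound is lost under nearby laws that satisfy (S).

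## 8 Conclusion

We found the exact local minimax risk at the gamma model when only relationship (S) is relied upon, for overlapping windows of a fixed whole number of periods. It is a strict lower bound on the variance of each shape for the smooth members of the second family of Vila and Saulo. The estimators (16) approach it. For a constant shape, we also found the exact worst-case efficiency for every window length.

The results are asymptotic, and the sequence $q_n$ is shown to exist without an explicit rate. We make no claim about the small-sample behavior of (16), which involves high moments when $q$ is large. The exact optimum among estimators that use the shares alone is not determined here, and the constant $3/4$ in Theorem 6.1 is not claimed to be sharp.

## References

Eagleson, G. K. (1964). Polynomial expansions of bivariate distributions. *Annals of Mathematical Statistics*, 35:1208–1215.

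Gupta, R. D. and Richards, D. St. P. (1987). Multivariate Liouville distributions. *Journal of Multivariate Analysis*, 23:233–256.

Hall, P., Kay, J. W., and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika*, 77:521–528.

Jang, Y.-H., Zhao, J., Kim, H.-M., et al. (2023). New closed-form efficient estimator for the multivariate gamma distribution. *Statistica Neerlandica*, doi:10.1111/stan.12299.

Jones, G. L. (2004). On the Markov chain central limit theorem. *Probability Surveys*, 1:299–320.

Kessler, M., Schick, A., and Wefelmeyer, W. (2001). The information in the marginal law of a Markov chain. *Bernoulli*, 7:243–266.

*Lower bounds for list estimation* (2026). arXiv:2612.38721.

Mathai, A. M. and Moschopoulos, P. G. (1992). A form of multivariate gamma distribution. *Annals of the Institute of Statistical Mathematics*, 44:97–106.

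Max, J. (1960). Quantizing for minimum distortion. *IRE Transactions on Information Theory*, 6:7–12.

McKay, A. T. (1934). Sampling from batches. *Supplement to the Journal of the Royal Statistical Society*, 1:207–216.

Miura, K., Okada, M., and Amari, S. (2006). Estimating spiking irregularities under changing environments. *Neural Computation*, 18:2359–2386.

Nawa, V. M. and Nadarajah, S. (2023). New closed form estimators for a bivariate gamma distribution. *Statistics*, 57:150–160.

Oikonomidis, I. and Trevezas, S. (2023). Moment-type estimators for the Dirichlet and the multivariate gamma distributions. arXiv:2311.15025.

Oikonomidis, I. and Trevezas, S. (2026). Asymptotic efficiency comparison of explicit Dirichlet shape estimators. arXiv:2611.26124.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

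Vila, R. and Saulo, H. (2025). Closed-form parameter estimation for the bivariate gamma distribution: New approaches. arXiv:2509.10794, September 2025 version.

Vila, R. and Saulo, H. (2026). New closed-form estimation methods for the multivariate gamma distribution. arXiv:2509.10794, expanded version.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83:1–13.

Zhao, J., Jang, Y.-H., and Kim, H. (2022). Closed-form and bias-corrected estimators for the bivariate gamma distribution. *Journal of Multivariate Analysis*, 191:105009.
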